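# Compressibility of Overparametrized Neural Networks without the Heavy-Tailed Mean-Field Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barsbey et al. (2021) showed that a wide ReLU network trained by stochastic gradient descent (SGD) can be pruned at any fixed ratio, assuming that its weights become independent and heavy-tailed as the width grows. To our knowledge, this assumption has been removed only for one hidden layer, by adding infinite-variance noise and sending the step-size to zero. We remove it for all depths and widths, with every layer trained and with bounded noise of arbitrarily small amplitude. Our variant of SGD applies weight decay to a random half of the neurons at each step. Between two wide layers, it also drops singular values that the decay has made exponentially small. For arbitrary data, loss, initialization and step-sizes, keeping polylogarithmically many neurons gives relative $\ell_p$-error $\varepsilon$, for every $p>0$. If the steps are clipped, $O(\log^7(1/\varepsilon))$ neurons per layer suffice in $\ell_2$, *independently of all widths*. The required training time is optimal in the width up to iterated logarithms. For one hidden layer, we obtain the same conclusion from ordinary weight decay and dropout with continuous masks. We deduce a width-free generalization bound, and show that no such unconditional theorem holds for plain SGD.

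## 1 Introduction

Trained neural networks often survive the deletion of most of their weights, and compressible networks enjoy generalization guarantees (Arora et al., 2018). It is much harder to prove that a given training algorithm outputs such a network.

Barsbey et al. (2021) proposed an explanation based on heavy tails; see also Shin (2021). Their main result assumes the *heavy-tailed mean-field limit* (HML) property: as size and time diverge, the weights become independent with power-law tails of index $\alpha<2$. It concludes that keeping any fixed fraction of the weights, or of the neurons, gives vanishing relative $\ell_p$-error for $p\ge\alpha$. The HML property is left unproved, and no rate is given. Lee et al. (2023) allow other tails and dependent weights, but also postulate the law of the weights.

The closest unconditional result is due to Wan et al. (2024). They add $\alpha$-stable noise to gradient descent on a network with one hidden layer of width $N$, a frozen output layer and smooth bounded units. For a fixed time horizon and step-size at most $N^{-1-\alpha/2}$, they prove that $\kappa N$ neurons suffice once $N$ is large, for each fixed $\kappa>0$.

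Other notions of compression have also been studied. Galanti et al. (2022) show that weight decay produces approximately low-rank matrices, which need not be sparse. Wang et al. (2026) obtain width-independent compression by a dedicated construction applied after training. Our subject is the deletion of small weights.

In this paper, we prove compressibility without any hypothesis on the law of the weights. We treat fully connected ReLU networks of all depths and widths, at constant step-size and at every sufficiently late time. We reduce the number of retained neurons from $\kappa N$ to $\operatorname{polylog}$ of the network size (Theorem 2), and then to a constant (Theorem 3). Like Wan et al., we modify SGD, and Proposition 2 shows that an unconditional theorem requires a modification. Theorem 4 shows that a form of dropout has the same effect.

The mechanism is familiar from models of wealth: independent multiplicative shocks concentrate a total on a few individuals (Bouchaud and Mézard, 2000). The difficulty is that the gradient may undo the shocks. Over $T$ steps they change a log-norm by order $\sqrt T$, whereas the gradient can change it by order $T$ and depends discontinuously on all the shocks. We show that the gradient has too few degrees of freedom to correct many neurons at once.

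## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the entrywise $\ell_p$ (quasi-)norm. The decreasing rearrangement of numbers $q_j$ is $q_{(1)}\ge q_{(2)}\ge\cdots$. The letter $C$ denotes absolute constants, and $C_p$ constants that depend only on $p$. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Fully connected neural networks.** Let $L\ge2$, $W_l\in\mathbb R^{h_l\times h_{l-1}}$, $h_0=d_X$, $h_L=d_Y$, and
$$f_{\mathbf w}(x)=W_L\phi\big(W_{L-1}\cdots\phi(W_1x)\big),\qquad \phi(s)=\max(s,cs),\quad c\in[0,1).$$
The ReLU is the case $c=0$. We set $\phi'(0)=1$. The vector $\mathbf w\in\mathbb R^d$ lists all the weights.

Neuron $j$ of a hidden layer $l$ is the pair $\theta_j=(u_j,v_j)$, where $u_j$ is row $j$ of $W_l$ and $v_j$ is column $j$ of $W_{l+1}$. When the layer is fixed, we write $N=h_l$ and $Q=\sum_j\|\theta_j\|^2$.

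**SGD seen from one neuron.** Take a step with step-size $\eta$ on a mini-batch of size $b$. For its $i$-th example, let $x_i$ be the input of $W_l$. Let $g_i$ be $\eta/b$ times the backpropagated gradient of the loss with respect to the output of $W_{l+1}$. Every neuron of layer $l$ undergoes the same map
$$u\mapsto u-\sum_{i=1}^b\phi'(\langle u,x_i\rangle)\langle v,g_i\rangle x_i,\qquad v\mapsto v-\sum_{i=1}^b\phi(\langle u,x_i\rangle)g_i. \tag{2.1}$$
For fixed $(x_i,g_i)$, this map commutes with multiplication of $(u,v)$ by a positive number.

Superscripts on weights denote time, and $\mathcal F_k$ is the history up to time $k$. Unless stated otherwise, the data, loss, initial weights, mini-batches and step-sizes are arbitrary. Step-sizes may be chosen adaptively.

## 3 Compressibility without a Mean-Field Limit

### 3.1 Random weight decay and heavy tails

**Definition 1 (SGD with random weight decay).** Fix $a\in(0,1]$ and an integer $r\ge b$, and let $t_r=\lfloor r/b\rfloor$. We obtain $\mathbf w^{k+1}$ from $\mathbf w^k$ as follows.

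1. Take an SGD step.
2. Toss a fresh fair coin for each hidden neuron. On heads, multiply its incoming and outgoing weights by $e^{-a}$.
3. If $k+1\ge t_r$, keep only the $r$ largest singular values of each weight matrix.

With $a=2\eta\lambda$, step 2 multiplies a neuron by $1-\eta\lambda+O(\eta^2\lambda^2)$ on average, as ordinary weight decay does.

Step 3 *does nothing* if each weight matrix has a side of length at most $r$. This covers one hidden layer with $r\ge\max(d_X,d_Y)$, as well as deep networks in which wide and narrow layers alternate. In general, it removes an exponentially small quantity. The next statement adapts an observation of Galanti et al. (2022).

**Proposition 1.** *For $k\ge t_r$, let $\Delta_l^k$ be the matrix that step 3 removes in forming $W_l^k$. Then*
$$\mathbb E\big[\|\Delta_l^k\|^2\mid\mathcal F_{k-t_r}\big]\le e^{-at_r/2}\,\|W_l^{k-t_r}\|^2 .$$

Theorems 1, 2, 3 and 5 concern the algorithm of Definition 1. The first of them replaces the HML assumption.

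**Theorem 1.** *Fix a hidden layer of width $N$ and $\alpha\in(0,2]$. Let $q_j$ be one of $\|u_j\|$, $\|v_j\|$, $\|\theta_j\|$. Put*
$$z=\log(8N/\delta),\qquad T=\lceil 2500\,z/(a\alpha)^2\rceil,\qquad V=Cr^2T^2\big(z+\log(rT)\big).$$
*At each time $t\ge t_r+T$, with probability at least $1-\delta$,*
$$q_{(m)}\le (V/m)^{1/\alpha}\,q_{(1)}\qquad\text{for all } m\le N.$$

In a Pareto sample of index $\alpha$, the $m$-th largest value is about $m^{-1/\alpha}$ times the largest. Thus, beyond the first $V$ neurons, the realized norms decay at least as fast as such a sample. The index can be arbitrarily small. For a given training time, the index that we guarantee is proportional to $1/a=1/(2\eta\lambda)$.

### 3.2 Analysis of compression algorithms

***Magnitude and node pruning.*** Magnitude pruning keeps the largest fraction $\kappa$ of the entries, either in each layer or globally. Node pruning keeps the rows or columns of largest norm. The relative $\ell_p$-error of an approximation $\widehat W$ of $W$ is $\|\widehat W-W\|_p/\|W\|_p$, with $0/0=0$.

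**Theorem 2.** *Let $p>0$ and*
$$\zeta=\log\frac{dr}{a\varepsilon\delta},\qquad K=\lceil C_p\,r^2a^{-4}\zeta^7\rceil .$$
*At each time $t\ge t_r+C_pa^{-2}\zeta^3$, the following statements hold together with probability at least $1-\delta$.*

*(i) For every hidden layer $l$, keeping the $K$ rows of $W_l$ of largest $\ell_p$-norm gives relative $\ell_p$-error at most $\varepsilon$. The same holds for the columns of $W_{l+1}$.*

*(ii) Layer-wise and global magnitude pruning have relative $\ell_p$-error at most $\varepsilon$ whenever $\kappa\ge K/\min_{1\le l<L}h_l$.*

These are the conclusions of Theorems 1 and 3 of Barsbey et al. (2021), obtained here without the HML property. They hold for every $p>0$, and the ratio $\kappa$ may vanish almost as fast as the inverse width when the widths are comparable.

***Pruning to a width-independent size.*** The remaining logarithmic dependence on $d$ disappears if a single step cannot change a neuron too much.

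**H1.** *At every step and in every hidden layer, $\sum_{i=1}^b\|x_i\|\|g_i\|\le1/2$.*

At any depth, H1 can be enforced by lowering $\eta$ at the steps where it would fail. It holds automatically for $L=2$, the cross-entropy loss, inputs of norm at most $B$, and $\eta\le1/(3B)$.

**Theorem 3.** *Assume H1, fix a hidden layer of width $N\ge3$, and let*
$$\zeta=\log\frac{r}{a\varepsilon\delta},\qquad K=\lceil C\,r^2a^{-4}\zeta^7\rceil .$$
*At each time $t\ge t_r+a^{-C}(\zeta+\log\log N)^C\log N$, with probability at least $1-\delta$, the norms $q_j=\|\theta_j\|$ satisfy*
$$\sum_{m>K}q_{(m)}\le\varepsilon\sqrt Q. \tag{3.1}$$

Suppose that (3.1) holds in every hidden layer, and let $\widehat{\mathbf w}$ keep the $K$ largest neurons of each. Every weight belongs to at most two neurons, so
$$\|\widehat{\mathbf w}-\mathbf w\|\le\sqrt2\,\varepsilon\|\mathbf w\|. \tag{3.2}$$
The network $\widehat{\mathbf w}$ has at most $K(d_X+d_Y+LK)$ nonzero weights, whatever the original widths. Global magnitude pruning to this many weights is at least as accurate.

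Condition (3.1) defines a closed set, so Theorem 3 also applies to every weak limit of the iterates. The factor $\log N$ in the training time is necessary. The proof shows that the share $\|\theta_j\|^2/Q$ of a neuron grows by at most $e^8$ per step. Starting from equal shares, $K$ neurons therefore need order $\log(N/K)$ steps to acquire half of $Q$.

### 3.3 A note on the source of randomness

Weight decay, low rank and H1 do not suffice without the coins. In the following example both weight matrices have rank one.

**Proposition 2.** *Consider a ReLU network with one hidden layer of width $N$, scalar input and output, and i.i.d. centered Gaussian initial weights. Train it by SGD on the logistic loss of the example $x=y=1$, with any positive step-sizes, with or without a weight decay factor common to all weights. With probability tending to one as $N\to\infty$, global magnitude pruning with $\kappa=1/100$ has relative $\ell_2$-error at least $1/10$ at all times.*

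The randomness can instead come from dropout (Srivastava et al., 2014). Take $L=2$, a scalar output, the logistic loss, and $n$ training examples with labels $\pm1$ and inputs of norm at most $B$ in dimension $d_X\ge2$. Mini-batches are drawn uniformly and independently. During training, the output of each neuron on each example is multiplied by a fresh i.i.d. mask $\xi\in[0,2]$. After each SGD step, all weights are multiplied by $e^{-\eta\lambda}$, where $\eta,\lambda>0$ are constant. There are no coins and no truncation.

**H2.** *(i) The law of $\xi$ has an atom at $0$ and dominates a positive multiple of Lebesgue measure on some interval $(0,\xi_0)$. (ii) The inputs span $\mathbb R^{d_X}$. If $c=0$, then for every $u\ne0$ so do the inputs $x$ with $\langle u,x\rangle>0$. (iii) $\eta\le\min\{1/(4B),\ \lambda/(4B^2),\ 1/\lambda\}$.*

Gaussian dropout clipped to $[0,2]$ satisfies (i).

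**Theorem 4.** *Assume H2. There is a constant $C_*$, which depends on the training set, the mask law and $b,c,\eta,\lambda,B$, but not on $N\ge3$ or $\mathbf w^0$, with the following property. Let $\zeta=\log(1/(\varepsilon\delta))$, and let $\widehat{\mathbf w}$ keep the $\lceil C_*\zeta^7\rceil$ largest neurons. At each time*
$$t\ge(\eta\lambda)^{-1}\log(1+\|\mathbf w^0\|^2)+C_*(\zeta+\log\log N)^C\log N,$$
*with probability at least $1-\delta$,*
$$\|\widehat{\mathbf w}-\mathbf w\|\le\varepsilon\|\mathbf w\|\qquad\text{and}\qquad\sup_{\|x\|\le B}|f_{\widehat{\mathbf w}}(x)-f_{\mathbf w}(x)|\le B(1+4/\lambda)\,\varepsilon^2 .$$

The averaged dropout penalty favors neurons of equal size in linear networks (Mianjy et al., 2018). Chizat et al. (2025) show that this penalty disappears in the wide limit unless the step-size is $O(1/N)$. Theorem 4 shows that, at constant step-size, the fluctuations of the masks make the sizes extremely unequal. Chen et al. (2023) study a related attraction of noisy gradient dynamics toward subnetworks.

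## 4 Generalization Bounds

We return to Definition 1. Let the training set consist of $n$ i.i.d. examples with $\|x\|\le B$ and $y\in\{1,\dots,d_Y\}$, $d_Y\ge2$. Write $\mathcal R_\gamma$ and $\widehat{\mathcal R}_\gamma$ for the population and empirical probabilities that the margin $f(x)[y]-\max_{y'\ne y}f(x)[y']$ is at most $\gamma$.

**Theorem 5.** *Assume H1. Fix $\tau,R>0$ and let $\varepsilon=\min\{1/2,\ \tau/(4LBR^L)\}$. Choose $K$ and $t$ as in Theorem 3 for the widest hidden layer, with $\delta/L$ in place of $\delta$. Let $\widehat{\mathbf w}$ keep the $K$ largest neurons of each hidden layer, and put $P=K(d_X+d_Y+LK)$. With probability at least $1-2\delta-\mathbb P(\|\mathbf w\|>R)$,*
$$\max\{\mathcal R_0(\mathbf w),\mathcal R_0(\widehat{\mathbf w})\}\le\widehat{\mathcal R}_\tau(\mathbf w)+C\sqrt{\frac{LP\log(LnP)+\log(1/\delta)}{n}} .$$

The bound in Theorem 4 of Barsbey et al. (2021) contains $\sqrt{\kappa d\log n/n}$ and a term linear in $R^L/\tau$. Our complexity term contains no hidden width and is polylogarithmic in $R^L/\tau$.

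## 5 Conclusion

Small independent shocks to individual neurons make ReLU networks of all shapes prunable to a size that does not depend on their widths. Neither a mean-field limit nor infinite-variance noise is needed.

Our results have several limitations. They concern modified forms of SGD, and they do not identify the data for which plain SGD has the HML property. They use the homogeneity of the activation, so they do not cover the bounded units of Wan et al. (2024). They give no guarantee on the training loss. The constants are too large for numerical use, especially $C_*$, and we report no experiments. We do not know whether step 3 can be omitted between two wide layers, or whether Theorem 4 holds for Bernoulli masks.

# Appendix

Appendix A proves the theorems and propositions from four lemmas, which are stated where they are first used. Appendix B proves the lemmas.

## A Proofs of the Main Results

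### A.1 Existing theoretical results

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $m\ge P$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realize at most $(8e\Delta m/P)^P$ sign vectors in $\{-,0,+\}^m$. Hence the bound $(8e\Delta m)^P$ holds for every $m\ge1$.

Say that a $\{0,1\}$-valued function of $P$ real variables has *type* $(\rho,s,\Delta)$ if it is determined in $\rho$ rounds, each of which reads the signs of at most $s$ polynomials of degree at most $\Delta$. The polynomials may depend on the signs read earlier. Applying the previous bound one round at a time, as in Bartlett et al. (2019), shows that $M$ such functions jointly take at most
$$(8e\Delta sM)^{\rho P} \tag{A.1}$$
values in $\{0,1\}^M$.

**Uniform convergence** (Vapnik and Chervonenkis, 1971). Suppose that a class of $\{0,1\}$-valued losses realizes at most $G$ patterns on any $2n$ points. With probability at least $1-\delta$, its empirical and population risks differ uniformly by at most $C\sqrt{\log(G/\delta)/n}$.

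### A.2 Proof of Theorem 1

We prove a stronger statement that will be needed for Theorem 3.

**Definition 2.** Adapted nonnegative numbers $(q_j^k)_{j\le N}$ have the *window property* with constants $H,D\ge2$ from time $k_0$ if the following holds. Let $k\ge k_0$, $A\ge1/2$ and $z\ge2$, and let $J$ be an $\mathcal F_k$-measurable set of at most $e^z$ indices. Put
$$T=\lceil HA^2z\rceil,\qquad V=DT^2\big(z+\log(DT)\big).$$
Then, with conditional probability at least $1-3e^{-z}$, the numbers $(q_j^{k+T})_{j\in J}$ satisfy $q_{(m)}\le(V/m)^Aq_{(1)}$ for all $m$.

We show that each choice of $q_j$ in Theorem 1 has this property from time $t_r$, with
$$H=2500/a^2,\qquad D=Cr^2. \tag{A.2}$$
The theorem follows by taking $A=1/\alpha$, $k=t-T$ and $J=\{1,\dots,N\}$.

We treat everything that the neurons share as a free parameter $\psi$, and prove an estimate that is uniform in $\psi$. Holding (2016) uses a uniform law of large numbers in a similar way to prove propagation of chaos.

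**Lemma 1.** *Let $z\ge2$ and $A>0$. Let $\omega_1,\dots,\omega_M$ be independent random vectors, where $M\le e^z$, and let $F_j(\omega_j,\psi)\ge0$, $\psi\in\mathbb R^P$, be Borel functions. Let $E\subset\mathbb R^P$ be Borel. Suppose that:*

*(i) for each $j$ and $\omega_j$, the function $(\psi,y)\mapsto\mathbf 1\{F_j(\omega_j,\psi)\ge y\}$, $y>0$, has type $(\rho,s,\Delta)$;*

*(ii) for all $j$, $\psi\in E$ and $y>0$, we have $\mathbb P(F_j\ge y)\le2\,\mathbb P(F_j\ge8^Ay)+2e^{-z}$.*

*Then, with probability at least $1-2e^{-z}$, simultaneously for all $\psi\in E$ and all $m$,*
$$F_{(m)}\le(V/m)^AF_{(1)},\qquad V=24\big(z+\rho(P+1)\log(16e\Delta sM)\big).$$

**Lemma 2.** *Let $s\ge1$ be an integer, $z\ge1$, and $S\sim\mathrm{Bin}(\nu,1/2)$ with $\nu\ge100s^2z$. Then $\mathbb P(S\ge y)\le2\,\mathbb P(S\ge y+s)+e^{-z}$ for all real $y$.*

*Step 1: low-dimensional coordinates.* Condition on the history at the start of the window, and number its steps $k=0,\dots,T-1$. Let $X_j^k\in\{0,1\}$ indicate heads for neuron $j$.

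Truncating $W_l$ multiplies it on the right by an orthogonal projection. Truncating $W_{l+1}$ multiplies it on the left by one. The coins of layers $l-1$ and $l+1$ act on those same sides. So one iteration applies (2.1), then linear maps $u\mapsto\Lambda_ku$ and $v\mapsto\Lambda_k'v$ that are common to all $j$, and then the factor $e^{-aX_j^k}$.

Both matrices have rank at most $r$ throughout the window. Choose an $r\times h_{l-1}$ matrix $O_k$ such that $O_k^\top O_k$ is the orthogonal projection onto the span of the $u_j^k$. Choose $O_k'$ similarly for the $v_j^k$. The vectors $\bar u_j^k=O_ku_j^k$ and $\bar v_j^k=O_k'v_j^k$ lie in $\mathbb R^r$ and have the same norms as $u_j^k$ and $v_j^k$. They satisfy
$$\begin{aligned}
\bar u_j^{k+1}&=e^{-aX_j^k}\Big(G_k\bar u_j^k-\sum_i\phi'(\langle\bar u_j^k,\bar x_{ki}\rangle)\langle\bar v_j^k,\bar g_{ki}\rangle\,\tilde x_{ki}\Big),\\
\bar v_j^{k+1}&=e^{-aX_j^k}\Big(G_k'\bar v_j^k-\sum_i\phi(\langle\bar u_j^k,\bar x_{ki}\rangle)\,\tilde g_{ki}\Big).
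\end{aligned} \tag{A.3}$$
Here $G_k=O_{k+1}\Lambda_kO_k^\top$, $\bar x_{ki}=O_kx_{ki}$ and $\tilde x_{ki}=O_{k+1}\Lambda_kx_{ki}$. The quantities $G_k',\bar g_{ki},\tilde g_{ki}$ are defined in the same way from the primed maps.

Collect these matrices and vectors into $\psi\in\mathbb R^P$, where $P=(2r^2+4br)T\le6r^2T$. Let $\omega_j=(X_j^k)_{k<T}$. For an *arbitrary deterministic* $\psi$, define $F_j(\omega_j,\psi)$ as the final value of $q_j$ under (A.3), started from the known point $(\bar u_j^0,\bar v_j^0)$.

*Step 2: condition (i).* Fix $\omega_j$. Once the signs of the inner products $\langle\bar u_j,\bar x\rangle$ before step $k$ are fixed, $\bar u_j^k$ and $\bar v_j^k$ are polynomials of degree at most $2k$ in $\psi$. Each step reads $b$ signs, and a last round reads the sign of $F_j^2-y^2$. The type is therefore $(T+1,b,4T)$.

*Step 3: condition (ii).* The recursion (A.3) is positively homogeneous. Hence
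$$F_j(\omega_j,\psi)=e^{aS_j}Y_j(\psi),$$
where $Y_j(\psi)\ge0$ is deterministic and $S_j\sim\mathrm{Bin}(T,1/2)$ counts tails. Let $s=\lceil A\log8/a\rceil$. Since $A/a\ge1/2$, we have $s\le5A/a$, and so $T\ge100s^2z$. As $e^{as}\ge8^A$, Lemma 2 gives (ii) with $E=\mathbb R^P$.

Lemma 1 now applies to the indices in $J$, with $V\le Cr^2T^2(z+\log(rT))$. Its conclusion holds for all $\psi$ at once. In particular it holds for the $\psi$ produced by training, however this depends on the coins. This proves (A.2). ∎

### A.3 Proof of Theorem 2

Apply Theorem 1 to $\|u_j\|$ and to $\|v_j\|$ in every hidden layer, with $\delta/(2L)$ in place of $\delta$ and
$$1/\alpha=A=(1/p+1/2)\log d+\log(1/\varepsilon).$$
Then $T\le C_pa^{-2}\zeta^3$ and $V\le C_pr^2a^{-4}\zeta^7$, so we may take $K\ge eV$.

Outside the $K$ rows of $W_l$ of largest Euclidean norm, each entry has magnitude at most
$$e^{-A}q_{(1)}\le e^{-A}\sqrt d\,\|W_l\|_p .$$
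There are at most $d$ such entries, so their $\ell_p$-norm is at most $d^{1/p+1/2}e^{-A}\|W_l\|_p=\varepsilon\|W_l\|_p$. Selecting rows by $\ell_p$-norm can only lower the error. The argument for columns is identical, which proves (i).

Every weight matrix is adjacent to a hidden layer. By (i), each therefore has an approximation with relative error at most $\varepsilon$ that keeps at most a fraction $\kappa$ of its entries. Magnitude pruning is optimal for a given number of entries, which gives the layer-wise claim. Summing $p$-th powers over the layers and using optimality again gives the global claim. ∎

### A.4 Proof of Theorem 3

**Lemma 3.** *Let $N\ge3$, and suppose that $(q_j^k)_{j\le N}$ has the window property with constants $H,D$ from time $k_0$. Put $Q_k=\sum_j(q_j^k)^2$, and suppose that for $k\ge k_0$*
$$q_j^{k+1}\le\tfrac32q_j^k,\qquad\sqrt{Q_{k+1}}\ge\tfrac32e^{-4}\sqrt{Q_k}. \tag{A.4}$$
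*Let $\zeta=\log(HD/(\varepsilon\delta))$ and $K=\lceil CDH^2\zeta^7\rceil$. Then (3.1) holds with probability at least $1-\delta$ at each time $t\ge k_0+\big(H(\zeta+\log\log N)\big)^C\log N$.*

By (A.2), it suffices to check (A.4) for $q_j=\|\theta_j\|$ and $k\ge t_r$. We consider the three steps in turn.

1. By H1, the map (2.1) moves $\theta_j$ by at most $\sum_i\|x_i\|\|g_i\|\|\theta_j\|\le\|\theta_j\|/2$.
2. The coins multiply each weight by a factor in $[e^{-2},1]$.
3. Truncation is multiplication by an orthogonal projection on either side, so it increases no row norm and no column norm. It acts on matrices of rank at most $r+b\le2r$, so it keeps at least half of their squared norm.

Thus $q_j^{k+1}\le\frac32q_j^k$ and $\sqrt{Q_{k+1}}\ge(2\sqrt2e^2)^{-1}\sqrt{Q_k}$. This implies (A.4). ∎

### A.5 Proof of Theorem 4

*Step 1: deterministic bounds.* The gradient step is (2.1), with the $i$-th summand multiplied by the mask $\xi_{ji}$. If $f_i$ is the masked output, then $g_i=-(\eta/b)\,y_i/(1+e^{y_if_i})$. Each neuron moves by at most $2\eta B\|\theta_j\|\le\|\theta_j\|/2$. Since $\eta\lambda\le1$, (A.4) holds.

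The inner product of $\mathbf w$ with its gradient increment is $-2\sum_ig_if_i\le2\eta$. Using $4\eta B^2\le\lambda$, we obtain
$$Q_{k+1}\le e^{-2\eta\lambda}\big((1+4\eta^2B^2)Q_k+4\eta\big)\le e^{-\eta\lambda}(Q_k+4\eta).$$
Hence $Q_k\le4/\lambda+e^{-\eta\lambda k}Q_0$.

From time $k_0=\lceil(\eta\lambda)^{-1}\log(1+Q_0)\rceil$ on, we have $Q_k\le1+4/\lambda$ and $|f_i|\le BQ_k$. Consequently
$$-y_ig_i\in[g_0,\eta/b],\qquad g_0=\frac{\eta/b}{1+e^{B(1+4/\lambda)}} . \tag{A.5}$$

We prove the window property from time $k_0$, with $H$ and $D$ independent of $N$ and $\mathbf w^0$. Condition on the past and on the mini-batches of the window. Let $\omega_j$ list the masks of neuron $j$. Let $\psi\in\mathbb R^{bT}$ list the $g_i$, now regarded as free parameters, and let $F_j$ be the resulting final norm. Condition (i) of Lemma 1 holds with type $(T+1,b,2T)$. We check (ii) on the set $E$ defined by (A.5).

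*Step 2: the masks can imitate a random rescaling.* For $x\in\mathbb R^{d_X}$, define the matrix $M_x$ by $M_x(u,v)=(vx,\langle u,x\rangle)$.

**Lemma 4.** *Given a basis of $\mathbb R^{d_X}$, $d_X\ge2$, there is a finite sequence $x_1,\dots,x_R$ of its elements such that the map*
$$(s_1,\dots,s_R)\mapsto(I+s_RM_{x_R})\cdots(I+s_1M_{x_1})\in\mathbb R^{(d_X+1)\times(d_X+1)}$$
*has surjective differential almost everywhere.*

Fix such a sequence for each basis formed from the vectors $yx$, where $(x,y)$ is a training example. Let $R$ now denote the greatest length of these sequences.

Divide the window into blocks of $R+1$ sweeps, each sweep having $n$ steps. Call a block *good* if, in each sweep and for each $m\le n$, the $m$-th mini-batch contains the $m$-th training example. Blocks are good independently, each with probability at least $n^{-n(R+1)}$.

**Claim.** *There are $\beta,a_*\in(0,1)$ with the following property. For every good block, every $\psi\in E$ and every unit initial state $\theta$, the law of the neuron at the end of the block dominates $\beta$ times the law of $e^{a_*X}\Theta$. Here $\Theta$ is some random vector, and $X$ is a fair $\{0,1\}$ coin independent of $\Theta$.*

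To prove the claim, select in each sweep at most one occurrence of an example $(x,y)$, and require all other masks of the neuron in that sweep to vanish. By H2(i), this has probability bounded below. Up to the deterministic decay factor, which we suppress, the sweep then acts as
$$I+sM_{yx},\qquad s=\xi|g|\phi'(\langle u,x\rangle).$$
By (A.5) and H2(i), there are constants $c_1,\sigma_0>0$ such that, whenever $\phi'(\langle u,x\rangle)>0$, the conditional law of $s$ dominates $c_1$ times Lebesgue measure on $(0,\sigma_0)$.

We use the first sweep to make $u$ large. Let $x_{\min}$ be the least nonzero input norm, and put $c_2=\sigma_0x_{\min}/4$. If $\|u\|\ge c_2|v|$, select nothing. Otherwise select a nonzero $x$ with $\phi'(\langle u,x\rangle)>0$, which exists by H2(ii) and the convention $\phi'(0)=1$, and require $s\in(\sigma_0/2,\sigma_0)$. Then $\|u+svyx\|\ge c_2|v|$, while $\|\theta\|$ grows by at most a factor $3/2$. In both cases the new state satisfies $\|u\|\ge c_3\|\theta\|$ for a constant $c_3>0$.

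Next we choose a basis among the inputs on which $\phi'$ stays positive. If $c>0$, any basis works, and we set $\sigma_1=\sigma_0$. If $c=0$, then H2(ii) and compactness of the sphere give a basis on which $\langle u,x\rangle\ge c_4\|u\|$, with $c_4>0$ independent of $u$. Since $\|u\|\ge c_3\|\theta\|$, these inner products remain positive during $R$ further updates with $s<\sigma_1$, for a sufficiently small constant $\sigma_1\le\sigma_0$.

In the remaining sweeps, follow the sequence of Lemma 4 for this basis. Conditionally on the first sweep, the law of the coefficients dominates a constant times Lebesgue measure on a cube with sides $(0,\sigma_1)$. The cube contains a point where the differential is surjective. The law of the matrix product therefore dominates a constant times Lebesgue measure on an open ball of matrices.

Let $G$ be uniform on the concentric ball of half the radius, and let $X$ be an independent fair coin. For small $a_*$, the matrix $e^{a_*X}G$ has a bounded density supported in the original ball. So the law of the product dominates a constant times the law of $e^{a_*X}G$. There are finitely many bases, so all constants can be chosen uniformly. The claim follows, with $\Theta$ equal to $G$ applied to the state after the first sweep, times the decay factor.

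*Step 3: condition (ii).* We use a Bernoulli-part decomposition in the spirit of McDonald (1979). Fix $\psi\in E$. A zero neuron stays zero and satisfies (ii) trivially, so assume $\theta\ne0$.

At each good block, generate the transition from $\theta/\|\theta\|$ by using the law in the claim with probability $\beta$, and the residual law otherwise. Then multiply by $\|\theta\|$. By homogeneity, this gives the correct transition law.

The coins $X$ never affect the direction of the neuron. Therefore $F_j$ has the law of $Ye^{a_*S}$, where $S\sim\mathrm{Bin}(\nu,1/2)$ conditionally on $(Y,\nu)$. Here $\nu$ is binomial, with parameters the number of good blocks and $\beta$.

Let $s=\lceil A\log8/a_*\rceil\le5A/a_*$. By the Chernoff bound, $\mathbb P(\nu<100s^2z)\le e^{-z}$ if there are at least $C'A^2z$ good blocks, for a suitable $C'=C'(\beta,a_*)$. Lemma 2 then gives (ii).

If $H$ is a sufficiently large constant, a second Chernoff bound shows that a window of length $\lceil HA^2z\rceil$ contains this many good blocks with probability at least $1-e^{-z}$. Lemma 1 now gives the window property with $D=Cb$.

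*Step 4: conclusion.* Lemma 3 gives (3.1), and hence $\|\widehat{\mathbf w}-\mathbf w\|\le\varepsilon\|\mathbf w\|$. A neuron contributes at most $B\|\theta_j\|^2/2$ to the output. The output error is thus at most $B\varepsilon^2Q_t/2$, and $Q_t\le1+4/\lambda$. ∎

### A.6 Proof of Theorem 5

Theorem 3 holds for every training set. By a union bound over the layers, (3.2) therefore holds with probability at least $1-\delta$.

Suppose also that $\|\mathbf w\|\le R$. Replace the layers by their pruned versions one at a time. All matrices involved have norm at most $R$, so
$$\|f_{\widehat{\mathbf w}}(x)-f_{\mathbf w}(x)\|\le\sqrt2\,LBR^L\varepsilon .$$
Each margin changes by at most $\sqrt2$ times this quantity, hence by at most $\tau/2$. It follows that
$$\max\{\mathcal R_0(\mathbf w),\mathcal R_0(\widehat{\mathbf w})\}\le\mathcal R_{\tau/2}(\widehat{\mathbf w}),\qquad\widehat{\mathcal R}_{\tau/2}(\widehat{\mathbf w})\le\widehat{\mathcal R}_\tau(\mathbf w).$$

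The function $f_{\widehat{\mathbf w}}$ belongs to the fixed class of networks with all hidden widths equal to $K$. This class has at most $P$ parameters. For a fixed example, its margin loss has type $(L,P,L)$ as a function of the parameters: read the signs of the preactivations layer by layer, and then the signs of $f(x)[y]-f(x)[y']-\tau/2$.

By (A.1), there are at most $(16eLnP)^{LP}$ patterns on $2n$ points. Uniform convergence bounds $\mathcal R_{\tau/2}(\widehat{\mathbf w})-\widehat{\mathcal R}_{\tau/2}(\widehat{\mathbf w})$ as required. ∎

### A.7 Proofs of Propositions 1 and 2

*Proposition 1.* Suppose that $l<L$; for $l=L$, transpose the argument. Write each truncation as right multiplication by a projection, and unroll the last $t_r$ steps. Just before the last truncation, the matrix equals
$$\Gamma W_l^{k-t_r}U+Z .$$
Here $\Gamma$ is the diagonal matrix of accumulated coin factors of layer $l$, the matrix $U$ has operator norm at most one, and $Z$ has rank at most $bt_r\le r$.

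By the Eckart–Young theorem, $\|\Delta_l^k\|\le\|\Gamma W_l^{k-t_r}\|$. The matrix $\Gamma$ is independent of $\mathcal F_{k-t_r}$, and $\mathbb E\Gamma_{jj}^2=(e^{-a}\cosh a)^{t_r}\le e^{-at_r/2}$. ∎

*Proposition 2.* Up to a common positive factor, step $k$ maps each neuron with $u\ge0$ to $(u+s_kv,\ v+s_ku)$, for some $s_k>0$, and fixes the other neurons. Ignore the common factors and put $\Pi=\prod_{k<t}(1+s_k)$. Then $\|\mathbf w^t\|\le\Pi\|\mathbf w^0\|$.

Let $\sigma^2$ be the initial variance. A neuron that starts with $u,v\ge\sigma$ has $u,v\ge\sigma\Pi$ at time $t$. With probability tending to one, at least $0.025N$ neurons start in this way, and $\|\mathbf w^0\|^2\le2.5N\sigma^2$.

Pruning keeps $\lceil0.02N\rceil$ entries. For large $N$, it therefore deletes at least $0.025N$ entries of size at least $\sigma\Pi$. The squared relative error is at least $0.025/2.5=0.01$. ∎

## B Proofs of the Technical Lemmas

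### B.1 Proof of Lemma 1

Write $f_j=\mathbf 1\{F_j(\omega_j,\psi)\ge y\}$, $\mathcal N=\sum_jf_j$ and $\mu=\mathbb E\mathcal N$. These are functions of $(\psi,y)$. The suprema below are over $(\psi,y)$; they are universally measurable because the functions are Borel. Primes refer to an independent copy of $(\omega_j)$.

By (A.1), for fixed $\omega$ and $\omega'$ the vector $(f_j,f_j')_{j\le M}$ takes at most $G=(16e\Delta sM)^{\rho(P+1)}$ values.

We symmetrize with an offset, as in Liang et al. (2015). Note that
$$f_j-2f_j'=\tfrac32(f_j-f_j')-\tfrac12(f_j+f_j').$$
Let $\epsilon_j$ be independent uniform signs. By Jensen's inequality, and because swapping $\omega_j$ with $\omega_j'$ preserves the joint law,
$$\mathbb E\sup e^{(\mathcal N-2\mu)/3}\le\mathbb E\sup\exp\sum_j\Big(\frac{\epsilon_j(f_j-f_j')}{2}-\frac{f_j+f_j'}{6}\Big)\le G.$$
For the last inequality, bound the supremum by the sum over patterns. For each pattern, the expectation over $\epsilon_j$ of the $j$-th factor is at most $\exp\big((f_j-f_j')^2/8-(f_j+f_j')/6\big)\le1$.

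The same bound holds with $\mu-2\mathcal N$ in place of $\mathcal N-2\mu$. Put $V_0=3(z+\log G)$. By Markov's inequality, with probability at least $1-2e^{-z}$,
$$\mathcal N\le2\mu+V_0\quad\text{and}\quad\mu\le2\mathcal N+V_0\qquad\text{for all }(\psi,y).$$

Work on this event and fix $\psi\in E$. Summing (ii) over $j$ gives $\mu(y)\le2\mu(8^Ay)+2$. Hence $\mathcal N(y)\le8\mathcal N(8^Ay)+5V_0+4$. Since $V_0\ge2$,
$$\mathcal N(y)+V_0\le8\big(\mathcal N(8^Ay)+V_0\big).$$

Take $y=F_{(m)}$, which we may assume positive. Let $i\ge1$ be the least integer with $8^{Ai}y>F_{(1)}$, so that $\mathcal N(8^{Ai}y)=0$. Iterating the last inequality $i$ times gives
$$m\le\mathcal N(y)\le8^iV_0\le8V_0\,\big(F_{(1)}/F_{(m)}\big)^{1/A}.$$
This is the claim, with $V=8V_0$. ∎

### B.2 Proof of Lemma 2

Let $i_*=\nu/2+\sqrt{\nu z/2}$. Hoeffding's inequality gives $\mathbb P(S>i_*)\le e^{-z}$.

Put $x=2(\sqrt{\nu z/2}+s)/\nu$. Since $\nu\ge100s^2z$, we have $x\le0.17/s$. For every integer $0\le i\le i_*$,
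$$\frac{\mathbb P(S=i)}{\mathbb P(S=i+s)}=\prod_{m=0}^{s-1}\frac{i+m+1}{\nu-i-m}\le\Big(\frac{1+x}{1-x}\Big)^s\le e^{3xs}\le2 .$$
Summing over the integers $i$ with $y\le i\le i_*$ completes the proof. ∎

### B.3 Proof of Lemma 3

We apply the window property on successively shorter windows and discard neurons after each. The gap created in each window is too large to be closed in the time that remains.

*Choice of scales.* Let $Z=C_1\zeta$, with $C_1$ a large absolute constant. Call the numbers $5^mZ$, $m\ge1$, admissible.

Let $z_0$ be the least admissible number that is at least $\log N$. While $z_i>5Z$, let $z_{i+1}$ be the least admissible number that is at least $20\log z_i$. Since $20\log z\le z/5$ for $z\ge5Z$, the sequence decreases and stops at some $z_I=5Z$. Put $z_{I+1}=Z$. Then
$$20\log z_i\le z_{i+1}\le z_i/5,\qquad0\le i\le I. \tag{B.1}$$

Starting from $S_I=0$, define backwards
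$$A_i=2z_{i+1}+4S_i,\qquad T_i=\lceil HA_i^2z_i\rceil,\qquad S_{i-1}=S_i+T_i .$$
Also let $V_i=DT_i^2(z_i+\log(DT_i))$ and $K_i=\lceil eV_i\rceil$.

Put $x_i=e^{z_{i+1}/20}$. By (B.1) and the choice of $C_1$, we have $x_i\ge\max\{z_i,2z_{i+1},26H,D\}$, and $x_{i-1}\ge x_i^5$ for $i\ge1$.

We show by backward induction that $S_i\le x_i$ for $0\le i\le I$. This is clear for $i=I$. If it holds for $i$, then $A_i\le5x_i$, so $T_i\le x_i^4$ and $S_{i-1}\le2x_i^4\le x_i^5$. This completes the induction. The same bounds give $V_i\le2x_i^{10}$, and hence
$$K_i\le x_i^{20}=e^{z_{i+1}} . \tag{B.2}$$

*Discarding neurons.* Window $i$ runs from time $t-S_{i-1}$ to time $t-S_i$. Let $J_0=\{1,\dots,N\}$. Let $J_{i+1}$ consist of the $K_i$ largest members of $J_i$ at the end of window $i$, or all of them if there are fewer. By (B.2), $|J_i|\le e^{z_i}$.

Apply the window property to each $J_i$ with parameters $(A_i,z_i)$. The total failure probability is at most $3\sum_{i\le I}e^{-z_i}\le\delta$. Outside this event, at the end of window $i$,
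$$\sum_{j\in J_i\setminus J_{i+1}}q_j\le\sqrt Q\sum_{m>K_i}(V_i/m)^{A_i}\le K_ie^{-A_i}\sqrt Q .$$
The last step compares the sum with an integral and uses $A_i\ge2$.

By (A.4) and (B.2), at time $t$ the same sum is at most
$$K_ie^{-A_i+4S_i}\sqrt{Q_t}\le e^{-z_{i+1}}\sqrt{Q_t}.$$
Summing over $i$, the indices outside $J_{I+1}$ contribute at most $2e^{-Z}\sqrt{Q_t}\le\varepsilon\sqrt{Q_t}$. Finally $T_I=\lceil20HZ^3\rceil$, so $|J_{I+1}|\le K_I\le CDH^2\zeta^7$.

*Total time.* The construction needs $t\ge k_0+S_{-1}$. We have
$$S_{-1}\le CH(z_1+S_0)^2z_0,\qquad z_0\le5(Z+\log N),\qquad z_1\le5Z+100\log z_0 .$$
If $I\le2$, the recursion bounds $S_0$ by a fixed polynomial in $H$ and $z_1$. If $I\ge3$, then $z_2>5Z$, so minimality gives $z_2\le100\log z_1$, and $S_0\le2x_1^4\le2z_1^{20}$. In both cases $S_{-1}\le\big(H(\zeta+\log\log N)\big)^C\log N$. ∎

### B.4 Proof of Lemma 4

This is an accessibility argument of the kind used in control theory (Jurdjevic and Sussmann, 1972).

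Consider products $U$ of invertible factors $I+s_iM_{x_i}$, where the $x_i$ are basis vectors and the $s_i$ are real. To each product, with its factorization, associate the space
$$\mathcal T(U)=\operatorname{span}_i\{U^{-1}\partial_{s_i}U\}.$$
Concatenation gives
$$\mathcal T(U_2U_1)=\mathcal T(U_1)+U_1^{-1}\mathcal T(U_2)U_1 . \tag{B.3}$$

Let $\mathfrak g$ be the span of all the spaces $\mathcal T(U)$. Choose $U_1$ with $\dim\mathcal T(U_1)$ maximal. Then (B.3) gives $U_1^{-1}\mathfrak gU_1\subset\mathcal T(U_1)$.

It suffices to show that $\mathfrak g$ contains all matrices. In that case the differential is surjective at the point defining $U_1$. Some maximal minor of the Jacobian is then a nonzero polynomial, and it vanishes only on a null set.

Let $x$ be a basis vector. The space $\mathfrak g$ contains $(I+sM_x)^{-1}M_x$ for small $s$, hence it contains $M_x$ and $M_x^2$. By (B.3), it is invariant under conjugation by $I+sM_x$ and by $(I+sM_x)(I-sM_x)=I-s^2M_x^2$. Differentiating shows that it is invariant under commutators with $M_x$ and $M_x^2$. So $\mathfrak g$ contains the Lie algebra $\mathfrak h$ generated by these matrices.

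Let $o$ be the last coordinate vector of $\mathbb R^{d_X+1}$, so that $M_x=xo^\top+ox^\top$. By linearity, $M_y\in\mathfrak h$ for every $y\in\mathbb R^{d_X}$. If $y$ is orthogonal to a basis vector $x$, then
$$[M_x^2,M_y]=\|x\|^2(oy^\top-yo^\top).$$
Such vectors $y$ span $\mathbb R^{d_X}$ because $d_X\ge2$. Thus $\mathfrak h$ contains $oy^\top$ and $yo^\top$ for every $y$, and these generate all traceless matrices. Since $M_x^2$ has positive trace, $\mathfrak h$ contains every matrix. ∎
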